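\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{Combining case-control studies from different populations: identifiability and efficiency in logistic regression with latent subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
Can case-control studies of unrelated diseases reveal their logistic intercepts even when they come from different populations? We suppose that the $K$ covariate densities are mixtures of at most $R$ latent subpopulations, with the subpopulations and the weights unknown and arbitrary. If $K\ge 2R$ and no signed sum of a nonempty set of slopes vanishes, then every such model that reproduces the case and control distributions gets all but at most $2R-2$ intercepts right. Both numbers are best possible. Suppose further that the densities span a space of dimension $R$ and that any $R$ of them are independent. This space is then determined by $R+1$ studies for generic subpopulations and by $2R$ studies for all subpopulations. If the slopes are merely nonzero and distinct up to sign, $3R-1$ studies suffice. Once the space is determined, an intercept is identifiable exactly when its case density lies outside it. When this holds for every study, the covariates are bounded and the samples satisfy a known overlap bound, we construct a semiparametric efficient estimator that needs no smoothness of the subpopulations.

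\section{Introduction}

For a disease indicator $Y$ and a covariate vector $X\in\mathbb R^d$, the logistic regression model is
\[
P(Y=1\mid X=x)=\phi(\alpha+\beta^\top x),\qquad \phi(t)=e^t/(1+e^t).
\]
A case-control study samples $X$ given $Y=1$ and $X$ given $Y=0$. The ordinary logistic fit estimates $\beta$ consistently (Prentice and Pyke, 1979) and efficiently (Breslow, Robins and Wellner, 2000). The intercept, and hence the prevalence and every absolute risk, cannot be recovered from one such study.

Tang, Lin, Dai and Chen (2021) observed that studies of different diseases can supply what each one lacks. When they share a covariate distribution, their combination can identify the intercepts and improve the slope estimates. This is the closest work to ours. It belongs to a line of research on several biased samples from one distribution; see Vardi (1985) and Gilbert, Lele and Vardi (1999). Later, Quan {\it et al.} (2024) identified the intercept using unlabeled covariates from the same population, and Shi {\it et al.} (2024) used external summary statistics. Huang, Qin and Huang (2026) integrate sources that differ by a parametric shift. Graham, Carone and Rotnitzky (2024) give a general efficiency theory for fused data, with identification taken as an assumption.

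Separately conducted studies seldom share a covariate distribution. Their source populations differ in ancestry, occupation or region, often in unrecorded ways. Since identification rests entirely on the common distribution, one has to ask whether the benefit of combining survives such differences.

In this paper, each source population is an unknown mixture of $R$ unknown subpopulations. The setting of Tang {\it et al.} (2021) is $R=1$. The subpopulation densities are arbitrary, so they may be arranged to imitate a change of prevalence. Our main result bounds the damage they can do. For almost all slopes and $K\ge2R$ studies, a competing model can alter at most $2R-2$ intercepts, however large $K$ is. With $2R-1$ studies it may alter all of them. For the same slopes we find the exact condition on the mixing weights under which the span of the populations is determined for all linearly independent subpopulations. Under the regularity conditions of section 2.4 we then give root-$N$ and efficient estimators, and show when the slopes gain from combining. We know of no earlier identification result for this model with $R\ge2$.

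The main tool is the following fact. If the case and control densities of some studies lie in a space of dimension $m$, then their slopes are differences of points in a set of size at most $m$. We prove it by replacing the densities with exponential sums and counting leading exponents. Counting leading terms is a standard device in algebra (see, e.g., Kaveh and Khovanskii, 2012). We also adapt to subspaces an argument of Hajnal (1965) on maximum cliques. Our condition on the weights resembles the row deletion condition of Anderson and Rubin (1956) in factor analysis. The efficient estimator follows the split-sample one-step method of Schick (1986).

\section{Theory and Methods}

For $k=1,\ldots,K$, let $f_k$ be the Lebesgue density of $X$ in the population of the $k$-th study, and assume that in this population
\[
P(Y_k=1\mid X=x)=\phi(\alpha_k+\beta_k^\top x)\equiv\phi_k(x).
\]
The prevalence is $c_k=\int\phi_kf_k$. We observe independent samples of sizes $n_{k1}$ and $n_{k0}$ from
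\[
f_{k1}=\frac{\phi_kf_k}{c_k},\qquad f_{k0}=\frac{(1-\phi_k)f_k}{1-c_k}.
\]
Let $N$ be the total sample size, and let $\theta$ collect all intercepts and slopes. Note that
\begin{equation}\label{tilt}
f_{k1}(x)=\kappa_ke^{\beta_k^\top x}f_{k0}(x),\qquad \kappa_k=\exp(\alpha_k-\logit c_k).
\end{equation}
The populations are related by
\begin{equation}\label{mix}
f_k=\sum_{r=1}^Rw_{kr}g_r,\qquad k=1,\ldots,K.
\end{equation}
Here $g_1,\ldots,g_R$ are unknown densities, and $W=(w_{kr})$ is an unknown nonnegative matrix whose rows sum to one. Put $V=\spn\{f_1,\ldots,f_K\}$, so that $\dim V\le R$. Our identification guarantees and estimators use (\ref{mix}) only through this bound.

{\it Throughout, the slopes are nonzero and distinct up to sign.} The sign matters because relabelling cases as controls does not create a new study. The slopes are called {\it dissociated} if
\[
\sum_k\epsilon_k\beta_k\ne0\quad\text{for every nonzero }\epsilon\in\{-1,0,1\}^K.
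\]
This excludes only finitely many proper linear subspaces of slope values, even when $d=1$.

\subsection{Identifiability}

Take any $c'\in(0,1)^K$ and set
\[
f_k'=c_k'f_{k1}+(1-c_k')f_{k0},\qquad \alpha_k'=\alpha_k+\logit c_k'-\logit c_k.
\]
These populations and intercepts, with the original slopes, produce the same data. By (\ref{tilt}), every model producing the same data has this form. We call $c'$ an {\it explanation}, and the dimension of $\spn\{f_1',\ldots,f_K'\}$ its {\it rank}. We say that $\alpha_k$ is {\it identifiable} if $\alpha_k'=\alpha_k$ in every explanation of rank at most $R$.

\begin{theorem}[Arbitrary subpopulations and weights]\label{main}
Let the slopes be dissociated.
\begin{itemize}
\item[(a)] If $\dim V\le R$ and $K\ge2R$, every explanation of rank at most $R$ changes at most $2R-2$ intercepts.
\item[(b)] If in addition no explanation has rank less than $R$, then all but at most $2R-2$ intercepts are identifiable.
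\item[(c)] Both numbers are sharp. For every $R\ge1$, $K\ge2R-1$ and $\theta$ with dissociated slopes, there are populations of the form (\ref{mix}) with the following properties. No explanation has rank less than $R$. A second explanation, also of the form (\ref{mix}), changes all intercepts if $K=2R-1$, and $2R-2$ intercepts if $K\ge2R$.
\end{itemize}
\end{theorem}

In part (a), $R$ need only be an upper bound, and the changed intercepts may depend on the explanation. Part (b) confines all changes to one fixed set of studies. Its extra hypothesis is necessary, since a spare dimension allows any single intercept to be changed.

More can be said when the populations are well spread in $V$. Suppose $\dim V=R$, and consider three alternative conditions.
\begin{itemize}
\item[(I1)] The functions $\phi_1f_1,\ldots,\phi_Kf_K$ are linearly independent modulo $V$, and the $f_k$ still span $V$ after any one is removed.
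\item[(I2)] The slopes are dissociated, and the $f_k$ still span $V$ after any $R$ are removed.
\item[(I3)] $K\ge3R-1$, and any $R$ of the $f_k$ are linearly independent.
\end{itemize}
When the $g_r$ are independent, the spanning requirements concern only the rows of $W$. Call study $k$ {\it exceptional} if $f_{k1}\in V$. This happens, for instance, if its cases form one of the latent subpopulations.

\begin{theorem}[Which intercepts are identifiable]\label{span}
Suppose that $\dim V=R$ and one of (I1)--(I3) holds. Then the populations of every explanation of rank at most $R$ span $V$. The intercept $\alpha_k$ is identifiable if and only if study $k$ is not exceptional. The number of exceptional studies is zero under (I1), at most $R-1$ under (I2), and at most $2R-2$ under (I3).
\end{theorem}

A property holds for {\it generic} subpopulations if it holds on an $L^1$-open and dense set of $R$-tuples of densities on a fixed bounded set of positive measure.

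\begin{theorem}[Necessity of the conditions on the weights]\label{nec}
Fix $\theta$ and a weight matrix $W$ of rank $R$.
\begin{itemize}
\item[(a)] For generic subpopulations, $\dim V=R$ and the $\phi_kf_k$ are independent modulo $V$. In that case $\alpha_k$ is identifiable if and only if row $k$ of $W$ is in the span of the other rows.
\item[(b)] Suppose that deleting some set of at most $R$ rows lowers the rank of $W$. Then for some independent $g_1,\ldots,g_R$, an explanation of rank at most $R$ changes both $V$ and the intercept of a study that is not exceptional.
\item[(c)] Any given $R-1$ studies are exceptional for some independent $g_1,\ldots,g_R$.
\end{itemize}
\end{theorem}

Thus, for dissociated slopes, $V$ is determined for all independent subpopulations if and only if $W$ keeps rank $R$ after deletion of any $R$ rows. If any $R$ rows of $W$ are independent, the number of studies required is exactly $R+1$ for generic subpopulations and exactly $2R$ for all of them. At $R=1$ the numbers $R+1$, $2R$ and $3R-1$ all equal two, and no study is exceptional.

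\subsection{The Score Functions and Estimation}

We start with a preliminary estimator. Let $\hat F_{ky}$ be the empirical distribution function of sample $(k,y)$. Regard it as an element of $L^2(\nu)$, where $\nu$ is the standard normal law on $\mathbb R^d$. For $b\in[0,1]^K$ define
\begin{equation}\label{crit}
D_R(b)=\min_{\dim V'\le R}\ \sum_{k=1}^K\operatorname{dist}^2\{b_k\hat F_{k1}+(1-b_k)\hat F_{k0},\,V'\}.
\end{equation}
This is the sum of the $K-R$ smallest eigenvalues of the Gram matrix of the $K$ mixtures. Let $\tilde c$ minimize $D_R$.

Write $\rho_{ky}=n_{ky}/N$. The ordinary logistic fit $(\tilde a_k,\tilde\beta_k)$ in study $k$ estimates $(a_k,\beta_k)$, where
\[
a_k=\alpha_k-\logit c_k+\log(\rho_{k1}/\rho_{k0}).
\]
We therefore put $\tilde\alpha_k=\tilde a_k+\logit\tilde c_k-\log(\rho_{k1}/\rho_{k0})$.

To obtain the efficient score, index the samples by $j=(k,y)$ and let $p_j=\rho_{ky}f_{ky}$. Then
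\begin{equation}\label{param}
p_{ky}(x)=e^{y(a_k+\beta_k^\top x)}\{1-\phi_k(x)\}u_k(x),\qquad u_k=\frac{\rho_{k0}}{1-c_k}f_k.
\end{equation}
Suppose $\dim V=R$, and number the studies so that $v=(u_1,\ldots,u_R)^\top$ is a basis of $V$. Then $(u_{R+1},\ldots,u_K)^\top=Zv$ for a unique matrix $Z$. With $\eta=(\theta,a,Z)$, equation (\ref{param}) reads
\[
p(x)=M_\eta(x)v(x),
\]
where $M_\eta(x)$ is a known $2K\times R$ matrix of full column rank. Let $p_+=\sum_jp_j$ and $\tau=p/p_+$.

For a positive vector $t\in\mathbb R^{2K}$, write $M=M_\eta(x)$ and $\Omega=\diag(t)^{-1}$. Let $G$ be the matrix with $i$-th column $(\partial M/\partial\eta_i)(M^\top M)^{-1}M^\top t$. Define
\[
Q=\Omega-\Omega M(M^\top\Omega M)^{-1}M^\top\Omega,\qquad \ell(j,x;\eta,t)=G^\top Qe_j,
\]
where $e_j$ is a unit vector. At the true $\eta$ and $t=\tau(x)$ we write simply $\ell(j,x)$, and we set $\I=\sum_j\int\ell\ell^\top p_j$.

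\begin{remark}\rm
Since $QM=0$,
\begin{equation}\label{unb}
\sum_j\ell(j,x;\eta,t)\{M_\eta(x)v(x)\}_j=0\quad\text{for all }\eta,\ t,\ v.
\end{equation}
An error in estimating $\tau$ therefore causes no bias in the score. For this reason we need neither smoothness of the $g_r$ nor a rate of convergence for the estimate of $\tau$.
\end{remark}

\subsection{An Algorithm}

The constant $\varepsilon$ below is the overlap bound in condition (C3).
\begin{itemize}
\item[] {\it Step 1.} Compute $\tilde c$, $\tilde a$, $\tilde\beta$ and $\tilde\alpha$. Take as a basis the $R$ fitted populations with the largest Gram determinant. Estimate $Z$ by least squares in $L^2(\nu)$, using the fitted distribution functions scaled as in (\ref{param}). This gives $\tilde\eta$.
\item[] {\it Step 2.} Split every sample into halves. From each half, estimate the $f_{ky}$ by Gaussian kernel density estimators with bandwidth $N^{-1/(2d)}$. Form the resulting estimate of $\tau$ and clip its entries to $[\varepsilon,1]$.
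\item[] {\it Step 3.} For observation $(j_i,x_i)$, put $\hat\ell_i=\ell(j_i,x_i;\tilde\eta,\hat\tau(x_i))$, with $\hat\tau$ taken from the other half. Return
\[
\hat\I=\frac1N\sum_i\hat\ell_i\hat\ell_i^\top,\qquad \hat\eta=\tilde\eta+\hat\I^{-1}\frac1N\sum_i\hat\ell_i .
\]
\end{itemize}
If $R$ is unknown, use the smallest integer $\tilde R$ with $\min_bD_{\tilde R}(b)\le N^{-1/2}$. The criterion (\ref{crit}) need not be convex. Our results concern a global minimizer, and we make no claim about the cost of finding it.

\subsection{Asymptotic properties}

The number of studies is fixed and $N\to\infty$. We use the following conditions.
\begin{itemize}
\item[(C1)] The fractions $\rho_{ky}>0$ are fixed, and the $f_k$ have bounded support.
\item[(C2)] The hypotheses of Theorem \ref{span} hold, and no study is exceptional.
\item[(C3)] For a known $\varepsilon>0$, $p_j\ge\varepsilon p_+$ almost everywhere for all $j$.
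\end{itemize}

\begin{theorem}[Rate of convergence]\label{rate}
Assume (C1).
\begin{itemize}
\item[(a)] If $\dim V\le R$, $K\ge2R$ and the slopes are dissociated, then the $(2R-1)$-th largest of the errors $|\tilde\alpha_k-\alpha_k|$ is $O_p(N^{-1/2})$.
\item[(b)] Under the hypotheses of Theorem \ref{span}, $P(\tilde R=R)\to1$, and $\tilde\alpha_k-\alpha_k=O_p(N^{-1/2})$ for every study that is not exceptional.
\end{itemize}
\end{theorem}

\begin{theorem}[Asymptotic normality and efficiency]\label{eff}
Assume (C1)--(C3). Then $\I$ is nonsingular, $\hat\I\to\I$ in probability, and $\sqrt N(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma$ is the $\theta$-block of $\I^{-1}$. The estimator is regular, and $\Sigma$ is the semiparametric efficiency bound in the model $\dim V=R$.
\end{theorem}

Let $\Delta_k$ be the asymptotic covariance of $\sqrt N(\tilde\beta_k-\beta_k)$ minus that of $\sqrt N(\hat\beta_k-\beta_k)$. It measures the gain over a separate analysis. Write $q_k=n_{k1}/(n_{k0}+n_{k1})$.

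\begin{theorem}[Efficiency improvement]\label{gain}
Assume (C1)--(C3), and fix $k$.
\begin{itemize}
\item[(a)] $\Delta_k$ is positive semidefinite. It is zero if $q_k=c_k$.
\item[(b)] For fixed $\theta$, $W$ and sampling fractions, there is a generic set of subpopulations on which (C1)--(C3) imply that $\Delta_k$ is positive definite.
\item[(c)] If $q_k\ne c_k$ and the other $K-1$ studies satisfy one of (I1)--(I3) on their own, then $\Delta_k$ has rank at least $d-R+1$.
\end{itemize}
\end{theorem}

\section{Examples}

\subsection{Two subpopulations: three studies can fail}

Let $x\in[1,2]$, $(\beta_1,\beta_2,\beta_3)=(4,2,1)$ and $z_k=e^{\beta_kx}$. Define the positive functions
\[
m_1=z_2-z_3,\qquad m_2=z_1-z_3,\qquad m_3=z_1-z_2.
\]
They satisfy $m_2=m_1+m_3$ and $z_2m_2=z_1m_1+z_3m_3$. Give all three studies the intercept $\alpha$, and let $f_k\propto(1+e^\alpha z_k)m_k$. Then $f_2$ is a mixture of $f_1$ and $f_3$, so (\ref{mix}) holds with $R=2$. But $f_{k0}\propto m_k$ and $f_{k1}\propto z_km_k$ do not depend on $\alpha$. Every real value of $\alpha$ fits the data.

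Now add a study with slope $8$, drawn from any new mixture of $f_1$ and $f_3$. Condition (I2) holds. By Lemma \ref{key}(a) below, the three planes $\spn\{m_k,z_km_k\}$ span at least four dimensions. Each lies in the sum of the other two, so any two meet only at zero, and none equals $V$. All three original intercepts have become identifiable.

\subsection{Dissociation cannot be dropped from (I2)}

On a bounded interval, let $(b_1,b_2,b_3,b_4)$ denote the density proportional to $b_1+b_2e^x+b_3e^{3x}+b_4e^{7x}$. Take six studies with zero intercepts, slopes $1,2,4,7,3,5$, and populations
\[
(1,1,0,0),\ (0,1,1,0),\ (0,0,1,1),\ (1,0,0,1),\ (3,4,2,1),\ (4,5,3,2).
\]
They span the space $b_1-b_2+b_3-b_4=0$, and any three are independent. Hence $R=3$ and $K=2R$. The case and control densities of the first four studies are single exponentials, so these studies are not exceptional. Replacing their populations by
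\[
(2,1,0,0),\ (0,2,1,0),\ (0,0,3,4),\ (3,0,0,1)
\]
gives another explanation of rank three, lying in $b_1-2b_2+4b_3-3b_4=0$. So $3R-1$ cannot in general be replaced by $2R$ in (I3). We do not know the best number for that condition.

\section*{Supplementary material}

Let $L_k=\spn\{f_{k0},f_{k1}\}=\spn\{f_k,\phi_kf_k\}$, a space of dimension two. For a set $S$ of studies put
\[
U_S=V+\sum_{k\in S}L_k,\qquad r(S)=\dim\spn\{f_k:k\notin S\}.
\]

\subsection*{A. Two lemmas on dimensions}

\begin{lemma}\label{key}
Let $m=\dim U_S$.
\begin{itemize}
\item[(a)] If the slopes are dissociated, then $|S|\le m-1$.
\item[(b)] In all cases, some proper subspace of $V$ contains $f_k$ for all but at most $m-1$ of the indices $k\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the ring of finite real linear combinations of functions $e^{\gamma^\top x}$, $\gamma\in\mathbb R^d$. Its nonzero elements are analytic and so vanish only on null sets. Hence $\mathcal E$ is an integral domain. Let $\mathbb F$ be its field of fractions.

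Fix a basis $\omega=(\omega_1,\ldots,\omega_m)^\top$ of $U_S$, and let $[f]$ be the row of coordinates of $f\in U_S$. Consider the rows
\[
A_k=[f_{k1}]-\kappa_ke^{\beta_k^\top x}[f_{k0}]\in\mathcal E^m,\qquad k\in S.
\]
By (\ref{tilt}), $A_k(x)\omega(x)=0$ almost everywhere.

No $[f_l]$, $1\le l\le K$, lies in the $\mathbb F$-span of these rows. Otherwise $h_0[f_l]=\sum_kh_kA_k$ with $h_0,h_k\in\mathcal E$ and $h_0\ne0$. Multiplying by $\omega$ would give $h_0f_l=0$ almost everywhere, which is impossible for a density. Thus each equation $[f_l]\xi=0$ defines a proper subspace of
\[
\{\xi\in\mathbb F^m:A_k\xi=0\text{ for all }k\in S\}.
\]
A vector space over an infinite field is not a finite union of proper subspaces. Choose $\xi$ outside all $K$ of them, and clear denominators. Then $\Lambda f=[f]\xi$ is a real linear map from $U_S$ to $\mathcal E$ such that
\[
\Lambda f_l\ne0\quad(1\le l\le K),\qquad \Lambda f_{k1}=\kappa_ke^{\beta_k^\top x}\Lambda f_{k0}\quad(k\in S).
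\]

Order $\mathbb R^d$ lexicographically, and let the degree of a nonzero element of $\mathcal E$ be its largest exponent $\gamma$. Elements with different degrees are linearly independent. So the set $\Gamma$ of degrees occurring in $\Lambda U_S$ has between $1$ and $m$ points. For $k\in S$,
\begin{equation}\label{lead}
\Lambda f_k=(1-c_k+c_k\kappa_ke^{\beta_k^\top x})\Lambda f_{k0},
\end{equation}
so $\Lambda f_{k0}\ne0$. Join its degree $\gamma_k$ to $\gamma_k+\beta_k=\deg\Lambda f_{k1}$ by an edge. Because the slopes are nonzero and distinct up to sign, we obtain a simple graph on $\Gamma$ with $|S|$ edges.

A cycle would give a vanishing signed sum of slopes. For dissociated slopes the graph is therefore a forest, which proves (a).

For (b), let $\gamma^*=\max_l\deg\Lambda f_l$. The $f\in V$ for which $\Lambda f$ has no term with exponent $\gamma^*$ form a proper subspace. If $k\in S$ and $f_k$ is outside it, then $\deg\Lambda f_k=\gamma^*$. By (\ref{lead}), $\gamma^*$ is then an endpoint of edge $k$. At most $m-1$ edges meet at $\gamma^*$.
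\end{proof}

Call $S$ {\it admissible} if $\dim U_S\le2R-r(S)$.

\begin{lemma}\label{adm}
Let $S$ be admissible.
\begin{itemize}
\item[(a)] If the slopes are dissociated and $K\ge2R$, then $|S|\le2R-2$.
\item[(b)] Under the hypotheses of Theorem \ref{span}, $r(S)=R$ and all studies in $S$ are exceptional.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma \ref{key}(a) gives $|S|\le2R-1-r(S)<K$. Some study is therefore outside $S$, so $r(S)\ge1$.

(b) Suppose $r=r(S)<R$. If the $f_k$ span $V$ after removal of any $s$ of them, then
\[
|S|\ge R-r+s.
\]
Indeed $|S|\ge R-r$, and moving $R-1-r$ studies from $S$ to its complement leaves the complement with rank below $R$. More than $s$ studies must remain in $S$.

Under (I1) we get $\dim U_S=R+|S|\ge2R-r+1$. Under (I2), Lemma \ref{key}(a) gives $\dim U_S\ge|S|+1\ge2R-r+1$. Under (I3), $|S|=K-r$, and a proper subspace of $V$ contains at most $R-1$ of the $f_k$. Lemma \ref{key}(b) then gives
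\begin{equation}\label{gp}
|S|\le(\dim U_S-1)+(R-1),
\end{equation}
so again $\dim U_S\ge2R-r+1$. Each case contradicts admissibility. Hence $r(S)=R$, and admissibility now says that $U_S=V$.
\end{proof}

\subsection*{B. Proofs of Theorem \ref{main}(a), (b) and Theorem \ref{span}}

Let an explanation $c'$ have span $V'$, and let $S=\{k:c_k'\ne c_k\}$. For $k\in S$ the densities $f_k$ and $f_k'$ span $L_k$. For $k\notin S$ we have $f_k\in V\cap V'$. Therefore
\begin{equation}\label{basic}
\dim U_S\le\dim(V+V')\le\dim V+\dim V'-r(S).
\end{equation}
If both ranks are at most $R$, then $S$ is admissible. Lemma \ref{adm}(a) proves Theorem \ref{main}(a).

Under the hypotheses of Theorem \ref{span}, Lemma \ref{adm}(b) gives $r(S)=R$. Hence $V'=V$, and only exceptional studies are changed. Conversely, changing the prevalence of an exceptional study keeps all populations in $V$, so its intercept is not identifiable. If $S$ is the set of exceptional studies, then $U_S=V$. Its size is zero under (I1). It is at most $R-1$ under (I2), by Lemma \ref{key}(a). Under (I3), inequality (\ref{gp}) holds for every $S$ and gives $2R-2$. This proves Theorem \ref{span}.

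For Theorem \ref{main}(b), take finitely many explanations of rank $R$, the first being the truth. Let $I$ and $U$ be the intersection and the sum of their spans. We claim that
\begin{equation}\label{haj}
\dim I+\dim U\le2R.
\end{equation}
This is clear for one explanation. Add a further explanation $c'$ with span $V'$. Define $c_k^*=c_k$ if all earlier explanations agree at $k$, and $c_k^*=c_k'$ otherwise. The corresponding population lies in $I$ in the first case. In the second case $L_k\subset U$, so it lies in $U\cap V'$. Since $c^*$ has rank at least $R$,
\[
R\le\dim\{I+(U\cap V')\}=\dim I+\dim(U\cap V')-\dim(I\cap V').
\]
Together with $\dim(U+V')=\dim U+R-\dim(U\cap V')$, this gives
\[
\dim(I\cap V')+\dim(U+V')\le\dim I+\dim U,
\]
and (\ref{haj}) follows by induction.

Now let $S$ be the set of all studies with an unidentifiable intercept. Choose the explanations so that each $k\in S$ is changed by one of them. Then $U_S\subset U$ and $r(S)\le\dim I$. By (\ref{haj}), $S$ is admissible, and Lemma \ref{adm}(a) applies. \qed

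\subsection*{C. Proofs of Theorem \ref{main}(c) and Theorem \ref{nec}}

Put $\phi_k^*(x)=\phi(a_k+\beta_k^\top x)$. For real coefficients $(\dot a_k,\dot\alpha_k,\dot\beta_k)$ write
\begin{equation}\label{chi}
\chi_k(x)=(\dot a_k+\dot\beta_k^\top x)\phi_k^*(x)-(\dot\alpha_k+\dot\beta_k^\top x)\phi_k(x).
\end{equation}

\begin{lemma}\label{poles}
On any set of positive measure, $1,\phi_1,\ldots,\phi_K$ are linearly independent. If $a_k\ne\alpha_k$ for a given $k$, they remain independent after adjoining $\phi_k^*$ and the $d$ components of $x(\phi_k^*-\phi_k)$.
\end{lemma}

\begin{proof}
A vanishing combination is a constant plus $\sum_l\chi_l$, where $(\dot a_l,\dot\beta_l)=0$ except possibly at $l=k$ in the second assertion. It vanishes on $\mathbb R^d$ by analyticity. Choose $b\in\mathbb R^d$ such that the $|\beta_l^\top b|$ are positive and distinct, and such that $\dot\beta_k^\top b\ne0$ if $\dot\beta_k\ne0$. Restrict to $x=sb$ and continue to complex $s$.

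Among the $l$ with a nonzero coefficient, take the one with the largest $|\beta_l^\top b|$. Then $\phi_l$ has a simple pole at $s_0=(\mathrm i\pi-\alpha_l)/\beta_l^\top b$. The other terms $\chi_{l'}$ are holomorphic there, since their poles are farther from the real axis. So is $\phi_l^*$, if present, since $a_l\ne\alpha_l$. Hence $\dot\alpha_l+s_0\dot\beta_l^\top b=0$. Its imaginary and real parts give $\dot\beta_l=0$ and $\dot\alpha_l=0$. The corresponding pole of $\phi_l^*$ then gives $\dot a_l=0$, a contradiction. So all these coefficients vanish, and so does the constant.
\end{proof}

\begin{lemma}\label{gen}
Fix $\theta$, $W$ of rank $R$, the sampling fractions and $k$. For generic subpopulations, the functions
\begin{equation}\label{list}
g_1,\ldots,g_R,\quad\phi_1f_1,\ldots,\phi_Kf_K,\quad\phi_k^*f_k,\quad x_i(\phi_k^*-\phi_k)f_k\ \ (i\le d)
\end{equation}
are linearly independent.
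\end{lemma}

\begin{proof}
The list depends continuously on $g$ in $L^1$, so independence is an open condition. Choose a density $h$ on the given set with $\int\phi_kh\ne q_k$. Then $a_k\ne\alpha_k$ when $f_k=h$. Let $z_1=0$, and choose bounded $z_2,\ldots,z_R$ with $\int z_rh=0$ that are independent modulo the functions of Lemma \ref{poles} in $L^1(h)$. Set $g_r^\circ=h(1+tz_r)$. In (\ref{list}) replace $g_r^\circ$ by $(g_r^\circ-h)/t$ for $r\ge2$. As $t\to0$ the list converges to an independent one. So it is independent for some small $t>0$.

Given any $g$, consider $(1-s)g+sg^\circ$. Pair (\ref{list}) with bounded test functions for which the resulting determinant is nonzero at $s=1$. This determinant is analytic in $s$ near $[0,1]$. It is therefore nonzero for arbitrarily small $s>0$, which proves density.
\end{proof}

\begin{lemma}\label{build}
Fix $\theta$, $W$ of rank $R$, a density $h$ and $0\le n\le R-1$. Let $A$ and $B$ be $n\times R$ and $n\times K$ matrices of rank $n$, with $A\one=0$. For every small $t>0$ there are independent densities $g_r=h\{1+O(t)\}$, uniformly in $x$, such that $f=Wg$ satisfies
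\[
Ag=tB\psi,\qquad \psi_k=(\phi_k-c_k)f_k=c_k(1-c_k)(f_{k1}-f_{k0}).
\]
For a given $b$ outside the row space of $B$, we also have $b^\top\psi\notin V$ when $t$ is small.
\end{lemma}

\begin{proof}
Complete the rows of $A$ by those of a matrix $A_0$ to a basis of $\one^\perp$. Choose a vector $z$ of $R-1-n$ bounded functions with $\int zh=0$, independent modulo $1,\phi_1,\ldots,\phi_K$ in $L^1(h)$. For $c\in[0,1]^K$, solve at each $x$ the linear system
\[
\{A-tB\diag(\phi_k(x)-c_k)W\}\xi=0,\qquad A_0\xi=tz(x),\qquad\one^\top\xi=R.
\]
At $t=0$ it is nonsingular with solution $\one$. For small $t$ the solution is $\one+O(t)$, uniformly in $(x,c)$, and is continuous in $c$. Put $g=h\xi$ and $f=Wg$.

By Brouwer's theorem, the map $c\mapsto(\int\phi_kf_k/\int f_k)_k$ has a fixed point in $[0,1]^K$. At that point $\int\psi=0$. Integrating the system against $h$ gives $A\int g=0$, $A_0\int g=0$ and $\one^\top\int g=R$. Hence the $g_r$ are densities and the $c_k$ are the prevalences.

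As $t\to0$, $\psi_k$ tends in $L^1$ to $\psi_k^0=h(\phi_k-\int\phi_kh)$. Thus
\[
(Ag/t,\ A_0g/t,\ \one^\top g,\ b^\top\psi)\longrightarrow(B\psi^0,\ hz,\ Rh,\ b^\top\psi^0).
\]
The limits are independent by Lemma \ref{poles}. This proves both independence claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
First let $K=2R-1$. Take $W$ with any $R$ rows independent, for example a positive Vandermonde matrix with normalized rows. Take $n=R-1$ and $A$ as in Lemma \ref{build}, and choose $H$ with $HW=A$. Then $H$ has rank $R-1$ and $H\one=0$.

Let $E$ be either the identity or $\diag(1,\ldots,1,0)$. The columns of $H$ sum to zero, so $B=-HE$ has rank $R-1$ in both cases. Lemma \ref{build} gives populations with $H(f+tE\psi)=0$. Hence $f'=f+tE\psi$ is an explanation of rank at most $K-(R-1)=R$. It changes all intercepts for the first choice of $E$, and all but the last for the second.

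An explanation of rank less than $R$ would have $r(S)<R$ and so $|S|=2R-1-r(S)$. By (\ref{basic}), $\dim U_S\le|S|$, contrary to Lemma \ref{key}(a).

It remains to write $f'$ in the form (\ref{mix}). Its densities lie in an affine space of dimension $R-1$. Choose $R$ of them spanning a simplex of largest volume, say $f_1',\ldots,f_R'$, with average $\bar f$. The barycentric coordinates $\lambda_r$ of any $f_k'$ satisfy $|\lambda_r|\le1$. The functions $g_r'=(R+1)f_r'-R\bar f=h\{1+O(t)\}$ are densities, and $f_k'=\sum_r\{(1+\lambda_r)/(R+1)\}g_r'$.

For $K\ge2R$, apply the second choice of $E$ to the first $2R-1$ studies. Give every further study the population $f_{2R-1}$, which is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
(a) Genericity follows from Lemma \ref{gen}. An explanation that changes exactly the studies in $S$ then has rank $|S|+r(S)$. This is at least $R$. Equality forces the removal of any member of $S$ to lower the rank of $W$. Conversely, if removing row $k$ lowers the rank, $S=\{k\}$ gives equality.

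(b) Let $S$ be a minimal set whose deletion lowers the rank, with $|S|\le R$, and say $1\in S$. Apply Lemma \ref{build} with the rows $e_k^\top-e_1^\top$, $k\in S\setminus\{1\}$, for $B$, and with $b=e_1$. Then $\psi_k-\psi_1\in V$ for $k\in S$, and $\psi_1\notin V$. In particular study $1$ is not exceptional.

By minimality, $V_0=\spn\{f_k:k\notin S\}$ has dimension $R-1$ and contains no $f_k$ with $k\in S$. Modulo $V_0$ we can therefore write $f_k\equiv\lambda_kf_1$ and $\psi_k\equiv\mu_kf_1+\psi_1$ for $k\in S$. For small $s\ne0$ put
\[
f_k'=f_k+\frac{s\lambda_k}{1-s\mu_k}\psi_k\quad(k\in S),\qquad f_k'=f_k\quad(k\notin S).
\]
This explanation lies in $V_0+\spn\{f_1+s\psi_1\}$, which has dimension $R$, and $f_1'\notin V$.

(c) Apply Lemma \ref{build} with the corresponding unit vectors as the rows of $B$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{rate}}

The map from an integrable function to its distribution function in $L^2(\nu)$ is linear and injective, so it preserves all dimensions above. Write $F_k(b)=bF_{k1}+(1-b)F_{k0}$ and $F_k=F_k(c_k)$.

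\begin{lemma}\label{stab}
There is a constant $C$, depending on the true model, with the following property. Let $c'\in[0,1]^K$ and $\delta>0$, and suppose that all $F_k(c_k')$ are within $\delta$ of one space of dimension at most $R$. Under the hypotheses of Theorem \ref{main}(a), the set $\{k:|c_k'-c_k|>C\delta\}$ has at most $2R-2$ members. Under those of Theorem \ref{span}, it contains only exceptional studies.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(c_n',\delta_n,V_n)$ with $C=n$, and necessarily $\delta_n\to0$. Pass to a subsequence on which the offending set is constant and each ratio $|c_{nk}'-c_k|/\delta_n$ is bounded or tends to infinity. Let $S$ contain the indices of the second kind. It includes the offending set, so by Lemma \ref{adm} it suffices to prove that $S$ is admissible.

For $k\notin S$, $F_k$ is within $O(\delta_n)$ of $V_n$. Choose a basis of $V_0=\spn\{F_k:k\notin S\}$ from these functions, and approximate it in $V_n$ to within $O(\delta_n)$. Let $T_n$ send the approximants to the basis and fix the orthogonal complement of their span. Their Gram matrix has a nonsingular limit, so $\|T_n-\mathrm{id}\|=O(\delta_n)$.

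The space $T_nV_n$ contains $V_0$, and all $F_k(c_{nk}')$ are within $O(\delta_n)$ of it. Hence $\dim(V+T_nV_n)\le2R-r(S)$. For $k\in S$, the function
\[
F_{k1}-F_{k0}=\frac{F_k(c_{nk}')-F_k}{c_{nk}'-c_k}
\]
is within $o(1)$ of $V+T_nV_n$. The rank of a finite family cannot increase in a limit. Therefore $\dim U_S\le2R-r(S)$.
\end{proof}

We have $E\|\hat F_{ky}-F_{ky}\|^2\le1/(4n_{ky})$, so $\delta=\max_{k,y}\|\hat F_{ky}-F_{ky}\|=O_p(N^{-1/2})$. Since $D_R(\tilde c)\le D_R(c)\le K\delta^2$, all $F_k(\tilde c_k)$ are within $(1+\sqrt K)\delta$ of a space of dimension at most $R$. Lemma \ref{stab} gives the asserted rates for $\tilde c$. They pass to $\tilde\alpha$, because $0<c_k<1$ and the separate logistic fits are root-$N$ consistent (Prentice and Pyke, 1979).

Under the hypotheses of Theorem \ref{span}, the argument from (\ref{basic}) also applies to $c'\in[0,1]^K$, and shows that every such $c'$ has rank at least $R$. By compactness, the population version of $D_{R-1}$ has a positive minimum. The sample version converges to it uniformly, while $\min D_R=O_p(N^{-1})$. Hence $P(\tilde R=R)\to1$. \qed

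\subsection*{E. Proofs of Theorems \ref{eff} and \ref{gain}}

\begin{lemma}\label{rigid}
Under the hypotheses of Theorem \ref{span}, let $T:V\to L^1/V$ be linear, with $Tf_k$ a multiple of $\phi_kf_k$ modulo $V$ for every $k$. Then $T=0$.
\end{lemma}

\begin{proof}
Let $S=\{k:Tf_k\ne0\}$. The image of $T$ contains $U_S/V$ and has dimension at most $R-r(S)$. So $S$ is admissible, and Lemma \ref{adm}(b) gives $r(S)=R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
{\it Scores.} Use the inner product $\langle\sigma,\sigma'\rangle=\sum_j\int\sigma\sigma'p_j$. Perturb $(\eta,v)$ in a direction $(\dot\eta,\dot v)$, with $\dot v$ a bounded multiple of $p_+$. By (\ref{param}) and (\ref{chi}), the score is
\begin{equation}\label{score}
\sigma=\frac{(\dot Mv+M\dot v)_j}{p_j}
=(y-\phi_k^*)(\dot a_k+\dot\beta_k^\top x)+\Big(\chi_k+\frac{\dot u_k}{u_k}\Big).
\end{equation}
As a vector over $j$, it equals $\Omega(G\dot\eta+M\dot v/p_+)$. Weighted least squares at each $x$ shows that $\|\sigma\|$ is minimized over $\dot v$ at $\sigma=\dot\eta^\top\ell$. The minimizing $\dot v/p_+$ is bounded, by (C1) and (C3). Moreover $QM=0$ and $Q\Omega^{-1}Q=Q$, so for every $\dot v$,
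\begin{equation}\label{grad}
\langle\ell,\sigma\rangle=\I\dot\eta.
\end{equation}

{\it Nonsingularity.} If $\dot\eta^\top\I\dot\eta=0$, then $\sigma=0$ for some $\dot v$. Comparing $y=1$ with $y=0$ gives $\dot a_k=0$ and $\dot\beta_k=0$. Then $\dot u_k=\dot\alpha_k\phi_ku_k$. Define $T$ on $V$ by $Tv_r=\dot v_r$ modulo $V$, so that $Tu_k=\dot u_k$ modulo $V$ for every $k$. Lemma \ref{rigid} gives $T=0$. No study is exceptional, so $\dot\alpha=0$. Thus $\dot u=0$, which gives $\dot v=0$ and then $\dot Z=0$.

{\it Expansion.} Fix a choice of $R$ independent populations as the basis. Theorem \ref{rate}(b) and its proof give $\tilde\eta-\eta=O_p(N^{-1/2})$. Kernel density estimators with bandwidth $b_N\to0$ and $Nb_N^d\to\infty$ are $L^1$-consistent for every density (Devroye and Gy\"orfi, 1985, chapter 3). Since $\hat\tau$ is bounded, it follows that $\int|\hat\tau-\tau|^2p_+\to0$ in probability.

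The function $\ell$ is smooth in $(\eta,t)$. Its derivatives are bounded for bounded $x$, $\eta$ near the truth and $t\in[\varepsilon,1]^{2K}$. Differentiating (\ref{unb}) gives $\sum_j\int(\partial\ell/\partial\eta^\top)p_j=-\I$. Taylor's theorem and the law of large numbers yield $\hat\I\to\I$ in probability and
\[
\frac1N\sum_i\hat\ell_i=\frac1N\sum_i\ell(j_i,x_i;\eta,\hat\tau(x_i))-\I(\tilde\eta-\eta)+o_p(N^{-1/2}).
\]
Condition on one half of the data, and sum $\ell(j_i,x_i;\eta,\hat\tau(x_i))-\ell(j_i,x_i)$ over the other. By (\ref{unb}) the mean is zero, up to an $O(1)$ rounding error. The variance is $o_p(N)$. Consequently
\[
\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_i\zeta(j_i,x_i)+o_p(1),
\]
where $\zeta$ is the $\theta$-part of $\I^{-1}\ell$.

Multiplying the $p_j$ by positive constants preserves the form (\ref{param}) and changes only $a$, $Z$ and $v$. The indicator of each sample is therefore a score (\ref{score}) with $\dot\theta=0$. By (\ref{grad}), $\zeta$ has mean zero within every sample. The central limit theorem gives the normal limit with covariance $\langle\zeta,\zeta^\top\rangle=\Sigma$.

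{\it Efficiency.} Along any regular parametric submodel, integrating (\ref{unb}) and differentiating gives (\ref{grad}). Thus $\zeta$ is a gradient of $\theta$, and $\hat\theta$ is regular by Le Cam's third lemma.

For a small vector $b$, take $\dot\eta=\I^{-1}(b^\top,0)^\top$ and the minimizing $\dot v$, and consider $M_{\eta+\dot\eta}(v+\dot v)$. Its entries are nonnegative by (C1) and (C3). After normalization they are the case and control densities of a model of rank $R$ with parameter $\theta+\Sigma b$. This submodel has score $\zeta$ and information $\Sigma$, so its information bound for $\theta$ is $\Sigma$. Hence $\zeta$ is the efficient influence function (van der Vaart, 1998, section 25.3).

In particular, $\zeta$ does not depend on the basis. Step 1 selects one of finitely many valid bases with probability tending to one, so the conclusions hold for the selected basis.
\end{proof}

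\begin{proof}[Proof of Theorem \ref{gain}]
The two terms on the right of (\ref{score}) are orthogonal. Writing $\dot\gamma_l=(\dot a_l,\dot\beta_l^\top)^\top$, we get
\[
\dot\eta^\top\I\dot\eta=\sum_l\dot\gamma_l^\top J_l\dot\gamma_l+\min_{\dot v}\|\chi+\dot u/u\|^2,
\]
where
\[
J_l=\int\phi_l^*(1-\phi_l^*)\binom1x\binom1x^{\!\top}(p_{l0}+p_{l1}).
\]
The asymptotic covariance of $\tilde\beta_k$ is the slope block of $J_k^{-1}$ (Prentice and Pyke, 1979). For $b\in\mathbb R^d$, the asymptotic variance of $b^\top\hat\beta_k$ is $\max_{\dot\eta}(2b^\top\dot\beta_k-\dot\eta^\top\I\dot\eta)$. Dropping the term $\min_{\dot v}\|\chi+\dot u/u\|^2$ gives that of $b^\top\tilde\beta_k$. So $b^\top\Delta_kb\ge0$, with equality if and only if some direction satisfies
\begin{equation}\label{eq}
\dot\gamma_k=J_k^{-1}\binom0b,\qquad\dot\gamma_l=0\ \ (l\ne k),\qquad\dot u_l=-\chi_lu_l\ \ (\text{all }l).
\end{equation}

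(a) If $q_k=c_k$, then $\phi_k^*=\phi_k$. Take $\dot\gamma_k$ as in (\ref{eq}) and $\dot\alpha_k=\dot a_k$, with all other components zero. Then (\ref{eq}) holds for every $b$.

For (b) and (c), suppose that (\ref{eq}) holds, and define $T$ as in the previous proof. Then $Tf_l=-\chi_lf_l$ modulo $V$, with $\chi_l=-\dot\alpha_l\phi_l$ for $l\ne k$.

(b) By (C2) there is a relation $\sum_l\lambda_lf_l=0$ with $\lambda_k\ne0$. Applying $T$ gives $\sum_l\lambda_l\chi_lf_l\in V$. On the generic set of Lemma \ref{gen} this forces $\dot\gamma_k=0$, so $b=0$.

(c) Lemma \ref{rigid}, applied to the other studies, gives $T=0$. Hence $\chi_kf_k\in V$. By Lemma \ref{poles}, the linear map $(\lambda,\dot\alpha_k,\dot\gamma_k)\mapsto(\lambda+\chi_k)f_k$ is injective. Since $f_k\in V$, the vectors $(\dot\alpha_k,\dot\gamma_k)$ with $\chi_kf_k\in V$ form a space of dimension at most $R-1$. They determine $b$ linearly, so the null space of $\Delta_k$ has dimension at most $R-1$.
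\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. {\it Proc. Third Berkeley Symp.} {\bf 5}, 111--150.
\item Breslow, N. E., Robins, J. M. and Wellner, J. A. (2000). On the semi-parametric efficiency of logistic regression under case-control sampling. {\it Bernoulli} {\bf 6}, 447--455.
\item Devroye, L. and Gy\"orfi, L. (1985). {\it Nonparametric Density Estimation: The $L_1$ View}. Wiley.
\item Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. {\it Biometrika} {\bf 86}, 27--43.
\item Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.
\item Hajnal, A. (1965). A theorem on $k$-saturated graphs. {\it Canad. J. Math.} {\bf 17}, 720--724.
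\item Huang, M.-Y., Qin, J. and Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.
\item Kaveh, K. and Khovanskii, A. G. (2012). Newton--Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. {\it Ann. of Math.} {\bf 176}, 925--978.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} {\bf 66}, 403--411.
\item Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. {\it Ann. Statist.} {\bf 14}, 1139--1151.
\item Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.
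\item Tang, W., Lin, Y., Dai, L. and Chen, K. (2021). Combining case-control studies for identifiability and efficiency improvement in logistic regression. arXiv:2106.00939.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Vardi, Y. (1985). Empirical distributions in selection bias models. {\it Ann. Statist.} {\bf 13}, 178--203.
\end{list}

\end{document}
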